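\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}

\begin{document}
\title{A Mean Voter Theorem for the Core:\\ Participatory Budgeting with Log-Concave Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing welfare in participatory budgeting can be arbitrarily unfair. Yet Fain, Goel and Munagala found that it nearly reproduces a core allocation on real data, that independence of preferences does not account for this, and they asked for an explanation. We give one based on log-concavity. If voters' utilities are log-concavely distributed, with any correlations and any number of projects, then the welfare optimum is in the core up to $2\%$ of the budget, and no coalition of a third or more of the voters can block it. This covers divisible projects with concave utilities. It also covers indivisible projects with arbitrary monotone utilities, for outcomes that maximize welfare minus a multiple of cost, judged against the amount they spend. We determine exactly how many voters can prefer a proposal of each cost; the endpoint of this curve is the $64\%$ rule of Caplin and Nalebuff. For approval ballots with a log-concave generating polynomial, every prefix of the votes-per-dollar order is in the \emph{exact} core for the amount it spends. When approvals are independent apart from a downward-closed restriction on ballots, this guarantee holds for all approval probabilities and costs if and only if the restriction is a matroid.
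\end{abstract}

\section{Introduction}
In participatory budgeting, residents vote on how to divide a public budget among projects. The simplest aggregation methods add up the votes and fund whatever yields the most per dollar. They maximize total utility and make no provision for minorities. Fain, Goel and Munagala~\cite{FGM} proposed the \emph{core} as a standard of fairness for this setting, and computed core allocations for seven real elections. After rounding, these agreed with the welfare allocation in almost every case. They proved an approximate version of this agreement for independent preferences, but found that the actual ballots were correlated, and left the explanation open. We show that correlation is not an obstacle as long as the electorate is unpolarized, in the sense of being log-concave.

\paragraph{Model of Fairness:}
There are $k$ projects and a budget $B>0$. Allocations form a set $\mathcal X\subseteq\R_+^k$ closed under the coordinatewise maximum $\vee$. Projects are \emph{divisible} if $\mathcal X=\R_+^k$ and \emph{indivisible} if $\mathcal X=\prod_j\{0,s_j\}$, where $s_j>0$. The cost of $\x$ is $c(\x)=\sum_jx_j$. An \emph{electorate} is a probability distribution over non-decreasing utility functions $U:\mathcal X\to\R_+$ with finite mean $\bar U=\E U$. An election with $n$ voters is the uniform distribution on their utility functions. The share of voters who prefer $\y$ to $\x$ is
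\[
\pi(\y,\x)=\Pr[U(\y)>U(\x)].
\]

\begin{definition}
Let $c(\x)\le B$. The allocation $\x$ is in the \textbf{$\epsilon$-core} if no $\y$ has $\pi(\y,\x)>0$ and $c(\y)\le(\pi(\y,\x)-\epsilon)B$. The $0$-core is the \textbf{core}. The allocation is in the \textbf{$\alpha$-multiplicative core} if there is no $\y$ for which $q=\Pr[U(\y)>\alpha U(\x)]$ is positive and $c(\y)\le qB$.
\end{definition}

Thus a coalition \emph{blocks} $\x$ if its proportional share of the budget buys something that all its members prefer. Both relaxations appear in~\cite[Definition 1.2 and Theorem A.1]{FGM}.

\paragraph{Two Examples:}
Take two divisible projects and linear utilities $u_1x_1+u_2x_2$. If $51\%$ of voters have $\uu=(1,0)$ and the rest have $\uu=(0,1)$, the welfare optimum $(B,0)$ is not in any multiplicative core. Now let $\uu=(T,1-T)$ with $T$ uniform on $[0,1]$. The two values are perfectly negatively correlated, and $(B,0)$ is again optimal. Half the voters favor the project that receives nothing. However, a proposal costing $\sigma B$ attracts a share of at most $\sigma/(1+\sigma)$, so its supporters can never afford it, and $(B,0)$ is in the core. The first electorate is split into blocs and the second is not.

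\paragraph{High-level goals:}
Sections~\ref{sec:main},~\ref{sec:lindahl} and~\ref{sec:approval} take up three questions in turn.
\begin{itemize}
\item How far from the core can welfare maximization be in an unpolarized electorate?
\item How does it compare with the Lindahl equilibrium, and what should replace it when there are several distinct communities?
\item For which approval ballots is it exactly in the core?
\end{itemize}

\subsection{Electorates and Utility Functions}
A distribution on $\R^d$ is \emph{log-concave} if it is a point mass or has a density with concave logarithm on some affine subspace. Log-concavity is preserved by affine maps and by conditioning on convex sets~\cite{Borell}. Uniform distributions on convex bodies are log-concave, as are Gaussians with any covariance restricted to any convex set.

\begin{definition}
An electorate is \textbf{log-concave} if $(U(\x),U(\y),U(\z))$ has a log-concave distribution for all $\x,\y,\z\in\mathcal X$.
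\end{definition}

This holds whenever $U=\sum_m\theta_mg_m$ for fixed functions $g_m$ and a log-concave vector $\theta$. The $g_m$ may express complements as well as substitutes. A special case is the \textsc{Scalar Separable} model of~\cite{FGM}, in which $U(\x)=\sum_ju_jf_j(x_j)$ with $\uu\ge0$ and each $f_j$ non-negative and non-decreasing. We assume that $f_j$ is concave only where stated. \textsc{Saturating} utilities have $f_j(x_j)=\min(x_j/s_j,1)$. \emph{Approval} utilities are saturating utilities over indivisible projects with $\uu\in\{0,1\}^k$.

\subsection{Maximizing Welfare via Cost--Benefit Analysis}
\begin{definition}\label{def:cb}
An allocation $\x$ is a \textbf{cost--benefit optimum} for the budget $B$ if $c(\x)\le B$ and there is a $\lambda\ge0$ such that
\begin{equation}\label{eq:cb}
\bar U(\z)\le\bar U(\x)+\lambda\,(c(\z)-B)\qquad\text{for all }\z\in\mathcal X.
\end{equation}
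\end{definition}

There are three main cases.
\begin{itemize}
\item If projects are divisible and $\bar U$ is concave, every maximizer of $\bar U$ within the budget is a cost--benefit optimum, by Lagrangian duality.
\item For any $\mathcal X$ and any utilities, a maximizer $\x$ of $\bar U-\lambda c$ is a cost--benefit optimum for $B=c(\x)$.
\item For indivisible projects with saturating utilities, sort the projects by decreasing $\bar u_j/s_j$, where $\bar u_j=\E u_j$. Every non-empty \emph{prefix} of this order is a cost--benefit optimum for the budget equal to its cost. Here $\lambda$ is the last ratio in the prefix.
\end{itemize}
The greedy rule called \textsc{Welfare} in~\cite{FGM} funds a superset of the longest affordable prefix. Our bounds therefore apply to it when coalitions' shares are computed from the cost of that prefix. Unless all projects are funded, this cost is within one project of $B$.

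\subsection{Our Results}
For $L\in\R$, let $T_L$ have density proportional to $e^{-Lt}$ on $[0,1]$, with distribution function $F_L$ and mean $m_L$. For $\sigma\in[0,1]$, define
\begin{equation}\label{eq:gamma}
\Gamma(\sigma)=\sup_{L\in\R}F_L\!\left(\frac{\sigma m_L}{1-m_L+\sigma m_L}\right),
\qquad
C=\sup_{L>0}\frac{Le^L(e^L-1-L)}{(e^L-1)(Le^L-e^L+1)}.
\end{equation}
We prove that $C$ is the slope of $\Gamma$ at zero and that $1.23<C\le1.25$. Numerically, $C\approx1.234$.

Our main result is Theorem~\ref{thm:main}. In a log-concave electorate, at most a share $\Gamma(\sigma)$ of the voters prefer a given proposal of cost $\sigma B$ to a cost--benefit optimum, and this is best possible for every $\sigma$. It follows that the optimum is in the $0.02$-core. For divisible projects with concave utilities it is in the $C$-multiplicative core, and $C$ cannot be lowered. It is in the exact core under an additional diminishing-returns condition on $\bar U$, which the Boston tallies in~\cite{FGM} satisfy. None of these constants depends on the number of projects or on the correlations.

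Section~\ref{sec:lindahl} concerns divisible projects with concave utilities. If the electorate is a union of log-concave communities, a Lindahl equilibrium among their \emph{mean voters} is again in the $0.02$-core and the $C$-multiplicative core of the whole electorate. In the other direction, for scalar separable utilities with log-concave $\uu$, the Lindahl allocations of~\cite{FGM} obtain at least $\pi/4$ of the optimal welfare. We identify the best constant, which is below $0.81$.

Approval ballots are discrete and need a discrete notion of log-concavity. Section~\ref{sec:approval} shows that cost--benefit optima are in the exact core when the generating polynomial of the ballots is log-concave, and gives a tight additive guarantee under stronger dependence. It also shows that matroids are exactly the downward-closed ballot formats under which otherwise independent approvals always give the exact guarantee.

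\subsection{Related Work}
The closest results concern independent approvals and equal costs. In that model, \cite[Theorem B.1]{FGM} places the welfare optimum in the $(1+\epsilon)$-multiplicative core when its expected utility exceeds $\epsilon^{-1}\sqrt{B\ln B}$. Xia~\cite{Xia} proves that Thiele methods, which include approval voting, select core committees with high probability. Our results allow dependence, unequal costs and cardinal utilities.

Log-concavity as a model of social consensus is due to Caplin and Nalebuff~\cite{CN}. Building on Gr\"unbaum's inequality~\cite{Gr}, they show that no proposal defeats the mean voter's favorite by a majority larger than $1-1/e$. This is the case $\sigma=1$ of our theorem. The core requires a bound that vanishes linearly with the cost of the proposal, and for this we study a voter's gains and losses jointly. Our geometric tool is the localization method of Lov\'asz and Simonovits~\cite{LS}, in the form given by Fradelizi and Gu\'edon~\cite{FG}. For approval ballots we use log-concave polynomials~\cite{ALOV,BH} and the entropic independence of Anari, Jain, Koehler, Pham and Vuong~\cite{AJKPV}.

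In the worst case, core guarantees come from rules designed for the purpose. Lindahl equilibria lie in the core~\cite{Foley}, and Kroer and Peters~\cite{KP} compute them for saturating utilities. Core committees exist for approval ballots~\cite{BGP}, and the core up to one project is non-empty for additive utilities~\cite{Sk}. For general concave utilities, Pyne and Verma~\cite{PV} compute an $e/(e-1)$-multiplicative core allocation and give evidence that some constant factor is intractable. With indivisible projects and general monotone utilities, no multiplicative guarantee is possible~\cite{MSWW}. Fairness can also cost a factor of order $\sqrt k$ in welfare~\cite{MPS}.

\subsection{Roadmap}
Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:lindahl} treats Lindahl equilibria, and Section~\ref{sec:approval} treats approval ballots. The elementary estimates for $\Gamma$ are in Appendix~\ref{app:gamma}.

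\section{Log-Concave Electorates: A Sharp Bound on Blocking}\label{sec:main}

\subsection{Gains and Losses}
To compare $\y$ with $\x$, first add what $\y$ offers and then remove what it omits. A voter's \emph{gain} and \emph{loss} in these two steps are
\[
Y=U(\x\vee\y)-U(\x),\qquad X=U(\x\vee\y)-U(\y).
\]
Both are non-negative, and $U(\y)-U(\x)=Y-X$. For scalar separable utilities,
\begin{equation}\label{eq:sep}
Y=\sum_ju_j\,(f_j(y_j)-f_j(x_j))^+,\qquad X=\sum_ju_j\,(f_j(x_j)-f_j(y_j))^+ .
\end{equation}

\begin{lemma}\label{lem:gain}
In any electorate, if $\x$ is a cost--benefit optimum and $c(\y)\le\sigma B$ with $\sigma\in[0,1]$, then $\E Y\le\sigma\,\E X$.
\end{lemma}
\begin{proof}
We have $c(\x\vee\y)\le c(\x)+c(\y)\le B+\sigma B$. Applying~\eqref{eq:cb} to $\x\vee\y$ and to $\y$ gives
\begin{equation}\label{eq:two}
\E Y\le\lambda\sigma B,\qquad \E X-\E Y=\bar U(\x)-\bar U(\y)\ge\lambda(1-\sigma)B.
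\end{equation}
Hence $(1-\sigma)\E Y\le\sigma(\E X-\E Y)$, which is the claim.
\end{proof}

The proof applies to any non-negative cost function with $c(\x\vee\y)\le c(\x)+c(\y)$. We use this freedom in Section~\ref{sec:lindahl}.

\subsection{A Geometric Inequality}
We next convert the bound on expectations into a bound on the number of voters, using the following known result.

\begin{lemma}[Localization~\cite{LS,FG}]\label{lem:loc}
Let $\mu$ be a log-concave distribution on a closed convex set $K\subseteq\R^d$. Let $g,h$ be continuous on $K$ and $\mu$-integrable, with $\int g\,d\mu>0$ and $\int h\,d\mu>0$. Then there are $a,b\in K$, possibly equal, and $L\in\R$ such that $g$ and $h$ both have positive expectation at the random point $(1-T_L)a+T_Lb$.
\end{lemma}

To obtain this form from~\cite[Theorems 1 and 2]{FG}, condition $\mu$ on a large ball so that $K$ becomes compact. Then maximize $\int h\,d\nu$ over log-concave $\nu$ on $K$ with $\int g\,d\nu\ge\int g\,d\mu$. Those theorems say that the maximum is attained at a point mass or at a log-affine distribution on a segment.

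\begin{theorem}\label{thm:cone}
Let $(X,Y)$ be log-concave on $\R_+^2$, and suppose $\E Y\le\sigma\,\E X$ with $\sigma\in[0,1]$. Then $\Pr[Y>X]\le\Gamma(\sigma)$.
\end{theorem}
\begin{proof}
If $\sigma=0$, then $Y=0$ almost surely. Let $\sigma>0$ and suppose that $\Pr[Y>X]>\Gamma(\sigma)$. Adding a small constant to $X$ preserves this and makes $\E Y<\sigma\E X$. For large $M$, the continuous functions
\[
g=\sigma X-Y,\qquad h=\min\{1,M(Y-X)^+\}-\Gamma(\sigma)
\]
both have positive expectation. By Lemma~\ref{lem:loc}, we may therefore assume that $X$ and $Y$ are non-negative affine functions of $T=T_L$, still with $\E Y<\sigma\E X$ and $\Pr[Y>X]>\Gamma(\sigma)$.

These two inequalities show that $Y-X$ takes both signs. Replacing $T$ by $1-T$ and $L$ by $-L$ if necessary, we can write $Y-X=\beta(\tau-T)$ with $\beta>0$ and $0<\tau<1$. Set
\[
Z=Y-\beta\tau(1-T)=X-\beta(1-\tau)T.
\]
This affine function equals $X$ at $T=0$ and $Y$ at $T=1$, so it is non-negative. The inequality $\E Y<\sigma\E X$ now reads
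\[
\beta\tau(1-m_L)+\E Z<\sigma\beta(1-\tau)m_L+\sigma\E Z .
\]
Since $\sigma\le1$, it gives $\tau(1-m_L)<\sigma(1-\tau)m_L$, that is, $\tau<\sigma m_L/(1-m_L+\sigma m_L)$. Hence $\Pr[Y>X]=F_L(\tau)\le\Gamma(\sigma)$, a contradiction.
\end{proof}

The following properties of $\Gamma$ are proved in Appendix~\ref{app:gamma}.

\begin{lemma}\label{lem:gamma}
We have $\Gamma(0)=0$, $\lim_{\sigma\to0}\Gamma(\sigma)/\sigma=C$ and $1.23<C\le5/4$. For all $\sigma\in[0,1]$,
\[
\Gamma(\sigma)\le1-e^{-C\sigma}\qquad\text{and}\qquad\Gamma(\sigma)<\sigma+0.02 .
\]
Moreover, $\Gamma(\sigma)<\sigma$ for $\sigma\ge1/3$.
\end{lemma}

\subsection{The Mean Voter Theorem}
\begin{theorem}\label{thm:main}
Let $\x$ be a cost--benefit optimum for a log-concave electorate. If $c(\y)\le\sigma B$ with $\sigma\in[0,1]$, then
\[
\pi(\y,\x)\le\Gamma(\sigma).
\]
For no $\sigma$ can this bound be lowered, even with two divisible projects, linear utilities and a unique welfare optimum.
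\end{theorem}
\begin{proof}
The pair $(X,Y)$ is a linear image of $(U(\x),U(\y),U(\x\vee\y))$, so it is log-concave. Lemma~\ref{lem:gain} and Theorem~\ref{thm:cone} give the bound.

For sharpness, fix $L$ and $\delta>0$, and let $u_1=(1+\delta)T_L/m_L$ and $u_2=(1-T_L)/(1-m_L)$. The unique optimum is $\x=(B,0)$. A voter prefers $\y=(0,\sigma B)$ exactly when $\sigma u_2>u_1$. As $\delta\to0$, the probability of this event tends to the term indexed by $L$ in the definition of $\Gamma(\sigma)$.
\end{proof}

\begin{corollary}\label{cor:core}
Let $\x$ be a cost--benefit optimum, with multiplier $\lambda$, for a log-concave electorate.
\begin{enumerate}
\item The allocation $\x$ is in the $0.02$-core, and no coalition containing a third or more of the voters blocks it.
\item If projects are divisible and utilities are concave, $\x$ is in the $C$-multiplicative core. No smaller constant has this property.
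\item If $\bar U(\x)-\bar U(\y)\ge\frac54\lambda(B-c(\y))$ whenever $c(\y)\le B/3$, then $\x$ is in the core.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Write $q=\pi(\y,\x)$. If $c(\y)\le(q-0.02)B$, then $q\le\Gamma(q-0.02)<q$. If $q\ge1/3$ and $c(\y)\le qB$, then $q\le\Gamma(q)<q$. Both are impossible.

(2) Suppose that $q=\Pr[U(\y)>CU(\x)]>0$ and $c(\y)\le qB$. Concavity and $U(\mathbf 0)\ge0$ give $U(\y/C)\ge U(\y)/C$. Therefore $q\le\pi(\y/C,\x)\le\Gamma(q/C)\le1-e^{-q}<q$, a contradiction. Now let $1\le\alpha<C$. For small $\sigma$ we have $\Gamma(\sigma)>\alpha\sigma$, so one of the linear instances above has $\pi(\y,\x)>\alpha\sigma$. The supporters of $\y$ can afford $\alpha\y$, which gives each of them more than $\alpha U(\x)$.

(3) Suppose a coalition blocks with $\y$, and let $\sigma=c(\y)/B$. By (1) and $\Gamma(0)=0$, we have $0<\sigma<1/3$. The hypothesis strengthens the second inequality in~\eqref{eq:two} by a factor $5/4$. Hence $\frac54(1-\sigma)\E Y\le\sigma(\E X-\E Y)$, or $\E Y\le\frac{4\sigma}{5-\sigma}\E X$. Theorem~\ref{thm:cone} and Lemma~\ref{lem:gamma} give
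\[
\pi(\y,\x)\le1-\exp\!\left(-\frac{\sigma}{1-\sigma/5}\right)<\sigma ,
\]
where the last step is $\sum_{i\ge1}\sigma^i/5^{i-1}<\sum_{i\ge1}\sigma^i/i=-\ln(1-\sigma)$. So the coalition cannot afford $\y$.
\end{proof}

The constant $0.02$ cannot be replaced by $0.012$, since $L=3$ gives $\Gamma(0.11)>0.122$.

\paragraph{The Boston Election.}
For divisible projects and concave $\bar U$, optimal welfare is a concave function of the budget. Condition (3) then only asks that the last two thirds of the budget earn, on average, at least $5/4$ of the marginal return $\lambda$. In the Boston election tabulated in~\cite[Section 3.3]{FGM}, the marginal project earns $2.8$ votes per thousand dollars, and the last two thirds of the budget earn about $4.5$. So the fractional \textsc{Welfare} allocation is in the exact core of \emph{every} log-concave electorate with saturating utilities whose mean values are proportional to those tallies.

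\subsection{Finite Elections}
\begin{corollary}
Let utilities be scalar separable, and let the vectors $\uu$ of $n$ voters be drawn independently from a log-concave distribution on $\R_+^k$. With probability at least $1-\delta$, every cost--benefit optimum of the resulting election is in its $\epsilon$-core, where $\epsilon=0.02+O\big(\sqrt{(k+\ln(1/\delta))/n}\big)$.
\end{corollary}
\begin{proof}
Let $\xi$ be a large absolute constant times $\sqrt{(k+\ln(1/\delta))/n}$. We prove the claim for $\epsilon=0.02+5\xi$, and may assume $\xi\le1/2$. A non-negative log-concave variable has exponential tails at the scale of its mean~\cite{Borell}. By Bernstein's inequality and the VC bound for halfspaces~\cite{Ver}, two events hold together with probability at least $1-\delta$. Every $u_j$ has empirical mean within a factor $1\pm\xi$ of $\bar u_j$, and every open halfspace has empirical measure within $\xi$ of its probability.

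Let $c(\y)\le\sigma B$ with $\sigma\le1$. Lemma~\ref{lem:gain} applies to the empirical means of $X$ and $Y$. By~\eqref{eq:sep}, both are non-negative combinations of the $u_j$, so their true means satisfy
\[
\E Y\le\sigma\,\tfrac{1+\xi}{1-\xi}\,\E X\le(\sigma+4\xi)\E X .
\]
Thus $\Pr[Y>X]<\sigma+4\xi+0.02$, by Theorem~\ref{thm:cone} if $\sigma+4\xi\le1$ and trivially otherwise. The empirical share exceeds this probability by at most $\xi$.
\end{proof}

\section{Lindahl Equilibria: Communities and Welfare}\label{sec:lindahl}
Throughout this section, projects are divisible and utilities are concave.

\subsection{Representation by Mean Voters}
A polarized electorate may still consist of unpolarized parts. Suppose it is a mixture of finitely many communities, where community $a$ has share $w_a>0$ and mean utility $\bar U_a$. A \emph{Lindahl equilibrium of the mean voters} is an allocation $\x$ with price vectors $\p_a\ge0$ satisfying two conditions. First, $\x$ maximizes each $\bar U_a(\z)$ subject to $\p_a\cdot\z\le w_aB$. Second, $\sum_ap_{aj}\le1$ for every $j$, with equality when $x_j>0$. These conditions imply $c(\x)\le B$.

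\begin{theorem}
If every community is log-concave, then every Lindahl equilibrium of the mean voters is in the $0.02$-core and the $C$-multiplicative core of the whole electorate.
\end{theorem}
\begin{proof}
By Lagrangian duality, $\x$ is a cost--benefit optimum for community $a$ with respect to the cost $\p_a\cdot\z$ and the budget $w_aB$. Given $\y$, put $\sigma_a=\p_a\cdot\y/(w_aB)$, so that $\sum_aw_a\sigma_a\le c(\y)/B$. Let $\pi_a$ be the share of community $a$ that prefers $\y$.

If $\sigma_a\le1$, then $\pi_a\le\Gamma(\sigma_a)$ by Lemma~\ref{lem:gain} and Theorem~\ref{thm:cone}. Otherwise $\pi_a<\sigma_a$. In both cases $\pi_a<\sigma_a+0.02$, and $\pi_a<C\sigma_a$ unless both sides vanish. Averaging gives $\pi(\y,\x)<c(\y)/B+0.02$, which is the first claim. It also gives $\pi(\y,\x)<C\,c(\y)/B$ whenever $\pi(\y,\x)>0$. Applying this to $\y/C$, as in Corollary~\ref{cor:core}(2), proves the second claim.
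\end{proof}

Coalitions here may cut across communities in any way, and the bounds do not depend on the number of communities. With a single community, the equilibrium is a welfare optimum.

\subsection{The Welfare of the Lindahl Allocation}
We now show that the fair allocation is also nearly optimal for welfare. For scalar separable utilities, \cite[Theorem 2.1 and Section 3.2]{FGM} describes Lindahl allocations $\x$ by conditions that include
\begin{equation}\label{eq:lindahl}
\E\left[\frac{u_jd_j}{\sum_mu_md_mx_m}\right]\le\frac1B\qquad\text{for all }j .
\end{equation}
Here $d_j\ge0$ is a supergradient of $f_j$ at $x_j$, and the denominator is almost surely positive. Let $\mathcal E$ be an exponential variable of mean $1$, and define
\[
\rho=\inf_{a>0}\;(1+a)\,\E\left[\frac{\mathcal E}{a+\mathcal E}\right].
\]
The Cauchy--Schwarz inequality gives $\rho\ge(\E\sqrt{\mathcal E})^2=\pi/4$, and taking $a=1$ gives $\rho<0.81$.

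\begin{theorem}
Let utilities be scalar separable with concave $f_j$ and log-concave $\uu$. If $\x$ satisfies~\eqref{eq:lindahl}, then $\bar U(\x)\ge\rho\,\bar U(\z)$ for every $\z$ with $c(\z)\le B$. The constant $\rho$ is best possible.
\end{theorem}
\begin{proof}
In this proof, let $X=\sum_ju_jd_jx_j$ and $Y=\sum_ju_jd_jz_j$. By~\eqref{eq:lindahl}, $\E[Y/X]\le1$. Concavity gives $U(\z)\le U(\x)+Y-X$ and $X\le U(\x)$. It therefore suffices to show that $\rho\,\E Y\le\E X$.

Suppose not. After adding a small constant $\delta>0$ to $X$, we have $\E[1-Y/X]>0$ and $\E[\rho Y-X]>0$. By Lemma~\ref{lem:loc} on $[\delta,\infty)\times\R_+$, we may assume that $X>0$ and $Y\ge0$ are affine in $T=T_L$. The two inequalities then contradict
\begin{equation}\label{eq:ratio}
\E[Y/X]\ge\rho\,\E Y/\E X,
\end{equation}
which we now prove. It is clear if $X$ is constant. Otherwise, reflect and rescale so that $X=\beta+T$ with $\beta>0$. As~\eqref{eq:ratio} is linear in $Y$, it suffices to treat $Y=1-T$ and $Y=T$.

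If $Y=1-T$, then $Y$ and $1/X$ are both decreasing in $T$. Hence $\E[Y/X]\ge\E Y\cdot\E[1/X]\ge\E Y/\E X$.

If $Y=T$, let $a=\beta/m_L$ and $\psi(t)=t/(a+t)$, and let $p$ be the density of $T/m_L$. The set where $p(t)>e^{-t}$ is a bounded interval. Let $\ell$ be the affine function that agrees with $\psi$ at its endpoints. Since $\psi$ is concave, $(\psi(t)-\ell(t))(p(t)-e^{-t})\ge0$ for all $t\ge0$. Both densities have mean $1$, so integrating gives
\[
\E[Y/X]=\E\,\psi(T/m_L)\ge\E\,\psi(\mathcal E)\ge\frac{\rho}{1+a}=\rho\,\frac{\E Y}{\E X}.
\]

For sharpness, take linear utilities with $u_1=a+\mathcal E$ and $u_2=\mathcal E/\E\psi(\mathcal E)$. Then $\x=(B,0)$ satisfies~\eqref{eq:lindahl} with equality, and its welfare is $(1+a)\E\psi(\mathcal E)$ times that of $(0,B)$.
\end{proof}

\section{Approval Ballots: The Exact Core and Ballot Design}\label{sec:approval}

\subsection{Limited Dependence}
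A non-constant vector in $\{0,1\}^k$ is never log-concave in the sense used so far. We use the following condition instead.

\begin{definition}
For $\eta\ge1$, a random vector $\uu\in\R_+^k$ is \textbf{$\eta$-independent} if
\[
\E\prod_jz_j^{u_j/\eta}\le\exp\Big(\frac1\eta\sum_j\bar u_j(z_j-1)\Big)\qquad\text{for all }z_1,\dots,z_k>0 .
\]
\end{definition}

For approval ballots of a fixed size, this is $\eta$-entropic independence~\cite[Theorem 4]{AJKPV}. We use two families of examples.
\begin{enumerate}
\item[(a)] Let $\uu\in\{0,1\}^k$, and suppose the generating polynomial $G(\z)=\E\prod_jz_j^{u_j}$ is log-concave on the positive orthant. Then $\uu$ is $1$-independent, because $\ln G$ lies below its tangent plane at $(1,\dots,1)$. This includes independent approvals conditioned on forming an independent set of a matroid~\cite{ALOV,BH}, such as a ballot with at most $K$ approvals.
\item[(b)] Suppose the projects form mutually independent clusters, with arbitrary dependence inside each cluster $J$, and $\sum_{j\in J}u_j\le\eta$ always. The weighted AM--GM inequality gives $\prod_{j\in J}z_j^{u_j/\eta}\le1+\frac1\eta\sum_{j\in J}u_j(z_j-1)$. Taking expectations and multiplying over clusters shows that $\uu$ is $\eta$-independent.
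\end{enumerate}

\begin{theorem}\label{thm:approval}
Let utilities be scalar separable with $0\le f_j\le1$ and $\eta$-independent $\uu$. Let $\x$ be a cost--benefit optimum. If $c(\y)\le\sigma B$ with $0<\sigma\le1$, then
\[
\Pr[U(\y)\ge U(\x)+\eta]<\sigma .
\]
Hence no coalition can use its share of the budget to raise every member's utility by $\eta$. For approval utilities with $\eta=1$, the allocation $\x$ is in the core.
\end{theorem}
\begin{proof}
We take an exponential moment whose base is the budget share. Let $e_j=f_j(x_j)-f_j(y_j)\in[-1,1]$ and $z_j=\sigma^{e_j}$. By convexity of $t\mapsto\sigma^t$,
\[
z_j-1\le(e_j)^+(\sigma-1)+(-e_j)^+(1/\sigma-1).
\]
Using~\eqref{eq:sep} and Lemma~\ref{lem:gain},
\[
\sum_j\bar u_j(z_j-1)\le(1-\sigma)\left(\frac{\E Y}{\sigma}-\E X\right)\le0 .
\]
So $\eta$-independence gives $\E\,\sigma^{(X-Y)/\eta}\le1$. The variable $\sigma^{(X-Y)/\eta}$ is at least $1/\sigma$ on the event $Y-X\ge\eta$. It is positive on the complement, which has positive probability because $\E Y\le\E X$. Therefore $\Pr[Y-X\ge\eta]<\sigma$.

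The statement about coalitions follows by taking $\sigma$ to be the coalition's share. Approval utilities are integers, so any strict improvement is at least $1$.
\end{proof}

The additive term is tight for approval utilities and every integer $\eta\ge2$. Let a share $1-\epsilon$ approve $\eta$ projects of cost $1$ each, where $0<\epsilon<1/\eta$. Let the other voters approve $\eta$ different projects of cost $\epsilon\eta/(\eta-1)$ each. This electorate is $\eta$-independent by (b). The majority's projects form a prefix of cost $B=\eta$, and the minority can afford $\eta-1$ of its own.

The strict inequality in Theorem~\ref{thm:approval} lets exactness survive sampling.

\begin{corollary}
Fix the project costs and a $1$-independent distribution of approval ballots, and draw $n$ ballots independently. With probability $1-e^{-\Omega(n)}$, every prefix of the resulting votes-per-dollar order is in the core of the $n$-voter election, for the budget equal to its cost. The implied constant depends on the costs and the distribution.
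\end{corollary}
\begin{proof}
Consider all strict inequalities among the ratios $\bar u_j/s_j$. Consider also the inequalities $\pi(\y,\x)<c(\y)/c(\x)$, where $\x$ is a prefix for the distribution under some tie-breaking and $0<c(\y)\le c(\x)$. The latter hold by Theorem~\ref{thm:approval}. There are finitely many inequalities, so by Hoeffding's inequality the sample satisfies them all with probability $1-e^{-\Omega(n)}$. Every prefix for the sample is then a prefix for the distribution, and it is not blocked.
\end{proof}

\subsection{Which Ballot Formats Are Safe?}
A \emph{ballot format} is a non-empty family $\mathcal F$ of admissible sets of projects, closed under taking subsets. A \emph{product electorate} on $\mathcal F$ has approval utilities, with approval set $R\in\mathcal F$ drawn with probability proportional to $\prod_{j\in R}v_j$ for some weights $v_j>0$. Equivalently, approvals are independent, conditioned on the ballot being admissible.

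\begin{theorem}
The following are equivalent for a ballot format $\mathcal F$.
\begin{enumerate}
\item $\mathcal F$ is the family of independent sets of a matroid.
\item For every product electorate on $\mathcal F$ and all project costs, every prefix of the votes-per-dollar order is in the core for the budget equal to its cost.
\end{enumerate}
\end{theorem}
\begin{proof}
For a matroid, $\sum_{R\in\mathcal F}z_0^{k-|R|}\prod_{j\in R}z_j$ is log-concave on the positive orthant~\cite{ALOV,BH}. Setting $z_0=1$ and replacing $z_j$ by $v_jz_j$ preserves log-concavity. So (1) implies (2), by example (a) and Theorem~\ref{thm:approval}.

Suppose $\mathcal F$ is not a matroid. By the local form of the augmentation axiom~\cite[Theorem 39.1]{Sch}, there are a set $Q$ and distinct $a_1,a_2,b\notin Q$ with the following properties. The sets $R_1=Q\cup\{a_1,a_2\}$ and $R_2=Q\cup\{b\}$ are admissible, and neither $R_2\cup\{a_1\}$ nor $R_2\cup\{a_2\}$ is.

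Give weight $M^3$ to each project in $Q$, weight $M$ to $a_1$ and $a_2$, weight $M^2/3$ to $b$, and weight $1/M$ to all others. After division by $M^{3|Q|}$, the ballots $R_1$ and $R_2$ have weights $M^2$ and $M^2/3$, and every other admissible ballot has weight $O(M)$. As $M\to\infty$, the probabilities of $R_1$ and $R_2$ therefore tend to $3/4$ and $1/4$.

Let each project in $Q$ cost $0.1/k$, let $a_1$ and $a_2$ cost $2$ each, let $b$ cost $0.8$, and let all others cost $1$. The corresponding ratios $\bar u_j/s_j$ tend to $10k$, $3/8$, $5/16$ and $0$. For large $M$, then, $R_1$ is a prefix of cost at least $4$. The voters who approve $R_2$ are entitled to more than $0.9$, so they can afford $R_2$, which they strictly prefer. Hence (2) fails.
\end{proof}

\section{Conclusion}
In a log-concave electorate, a rule that looks only at average utilities is almost in the core, and we have determined exactly how far it can fall short. For approval ballots with a log-concave generating polynomial, there is no shortfall. In both cases, optimality bounds the ratio of a proposal's mean gain to its mean loss by its share of the budget, and log-concavity turns this ratio into a count of supporters.

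These are sufficient conditions, and we have not tested how closely real elections satisfy them. Two mathematical questions also remain. Do the constants of Theorem~\ref{thm:main} hold for approval utilities when each voter approves projects independently, with personal probabilities drawn from a log-concave distribution? And is there an analogue of representation by mean voters for several communities and indivisible projects?

\section*{Appendix}
\appendix
\section{Estimates for $\Gamma$}\label{app:gamma}
We prove Lemma~\ref{lem:gamma}. Let $\phi(z)=z/(1-e^{-z})$, with $\phi(0)=1$; this function is increasing. The density of $T_L$ at zero is $\phi(L)$, and $m_L=1/L-1/(e^L-1)$, with $m_0=1/2$. The expression defining $C$ in~\eqref{eq:gamma} equals
\[
\kappa(L)=\phi(L)\,\frac{m_L}{1-m_L}.
\]

\paragraph{Bounds on $C$.}
Evaluation gives $\kappa(3)>1.233$. For $L>0$, clearing denominators shows that $\kappa(L)\le5/4$ is equivalent to
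\[
D(L):=(L-5)e^{2L}+(4L^2-L+10)e^L-5\ge0 .
\]
We have $D(0)=0$ and $e^{-L}D'(L)=(2L-9)e^L+4L^2+7L+9$. For $i\ge3$, the coefficient of $L^i$ in this function is $(2i-9)/i!$. Dropping the positive terms with $i\ge7$ gives
\[
\frac{240\,e^{-L}D'(L)}{L^2}\ge L^4+2L^3-10L^2-120L+360=(L^2+L-12)^2+(13L^2-96L+216).
\]
The last quadratic has negative discriminant. Hence $D'>0$ on $(0,\infty)$, and $C\le5/4$.

\paragraph{Bounds on $\Gamma$.}
Fix $L$, and for $r\ge0$ let $H(r)=-\ln\big(1-F_L(\frac r{1+r})\big)$. Differentiation gives
\[
H'(r)=v\,\phi(Lv),\qquad\text{where }v=\frac1{1+r}\le1 .
\]
The term indexed by $L$ in the definition of $\Gamma(\sigma)$ is $1-e^{-H(r_0)}$, where $r_0=\sigma m_L/(1-m_L)$.

Suppose first that $L=-\ell\le0$. From $e^\ell-1\ge\ell+\ell^2/2$ we get $1-m_L=m_\ell\ge1/(\ell+2)$, so $r_0\le(\ell+1)\sigma$. With $z=\ell v$,
\[
(\ell+1)H'(r)=(z+v)\,\phi(-z)\le\frac{1+z}{1+z/2+z^2/6}\le\frac65 ,
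\]
where the last step is equivalent to $(1-z)^2\ge0$. Therefore $H(r_0)\le6\sigma/5\le C\sigma$.

Now suppose $L>0$, and put $f=\phi(L)>1$. Then $H'(r)\le f/(1+r)$, so
\[
H(r_0)\le f\ln(1+r_0)\le fr_0=\kappa(L)\sigma\le C\sigma .
\]
The two cases give $\Gamma(\sigma)\le1-e^{-C\sigma}$, and in particular $\Gamma(0)=0$. For fixed $L>0$, the ratio $(1-e^{-H(r_0)})/\sigma$ tends to $\kappa(L)$ as $\sigma\to0$. Hence $\Gamma(\sigma)/\sigma\to C$.

For the remaining claims we refine the case $L>0$. We have $r_0\le5\sigma/(4f)$. We also have $fm_L\le1$, since this is equivalent to $(1-L)e^L\le1$; thus $r_0\le\sigma/(f-1)$. The function $f\ln(1+\frac{5\sigma}{4f})$ is non-decreasing in $f$. The function $f\ln(1+\frac\sigma{f-1})$ is non-increasing, because its derivative is at most $\frac\sigma{f-1}\big(1-\frac f{f-1+\sigma}\big)\le0$. Using the first for $f\le5$ and the second for $f\ge5$ gives $H(r_0)\le5\ln(1+\sigma/4)$. Altogether,
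\[
\Gamma(\sigma)\le\max\{g_1(\sigma),g_2(\sigma)\},\qquad g_1(\sigma)=1-e^{-6\sigma/5},\quad g_2(\sigma)=1-(1+\sigma/4)^{-5}.
\]
Both functions are concave, vanish at $0$, and are less than $0.33$ at $\sigma=1/3$. So both are less than $\sigma$ for $\sigma\ge1/3$. Finally,
\[
\max_\sigma\,(g_1(\sigma)-\sigma)=1-\tfrac56\big(1+\ln\tfrac65\big)<0.015,\qquad
\max_\sigma\,(g_2(\sigma)-\sigma)=5-\tfrac{24}5\big(\tfrac54\big)^{1/6}<0.019 .
\]
This proves $\Gamma(\sigma)<\sigma+0.02$. \qed

\end{document}
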